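# Tractable Active Learning with Margin-Based Requesters

Claude

*Autonomous unpublished manuscript*

## Abstract

DeSalvo, Gentile and Thune (2021) base active learning under a surrogate loss on a *requester function*, which marks a small region containing the mistakes of the best predictor. Their main example is a margin band. We ask whether the labels that such a requester promises to save can be saved in polynomial time, for linear predictors and convex losses. The answer depends on whose band it is.

Suppose it is the band of the best predictor, has mass $\alpha$, and misses mistakes of mass $\beta$. We give a polynomial-time streaming algorithm that reaches excess risk $\varepsilon$ with $\tilde O\big(d(\alpha\nu+\beta)/\varepsilon^2+d/\varepsilon\big)$ labels, where $d$ is the dimension and $\nu\le\alpha$ bounds the optimal risk. This holds for every marginal distribution, involves no disagreement coefficient, and is optimal up to logarithms for the hinge loss.

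If the band belongs to another predictor, then under a published pseudorandomness assumption no efficient learner improves on the passive rate. Under the same assumption, even the best predictor's own band cannot be located efficiently. Our algorithm obtains the savings without locating it.

## 1 Introduction

Active learning reduces the cost of labeling, and convex surrogate losses reduce the cost of training. One would like both reductions at once. But an active learner must also decide which labels to request, and that decision can be much harder to compute than the final model.

We study this issue in the streaming setting, with the surrogate risk as the measure of performance. For the zero-one loss, Dasgupta et al. [2008] gave an agnostic algorithm that fills in unrequested labels with pseudo-labels. Its label complexity carries a disagreement coefficient, a factor that Hanneke [2025] removed from the leading term for every concept class. These results are information-theoretic, and for halfspaces even the passive problem is believed to be intractable [Daniely, 2016]. Efficient margin-based methods rely on well-behaved marginals [Awasthi et al., 2014]. For surrogate losses, the IWAL algorithm of Beygelzimer et al. [2009] can be run by convex programming, but its label bound is vacuous for the hinge loss.

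DeSalvo et al. [2021] brought pseudo-labels to surrogate losses in their ALPS algorithm. They assume that some requester $r^*$ marks a region $\{r^*>0\}$ of mass at most $C\nu$, outside of which the best hypothesis $h^*$ has no loss (their Assumption 1) or little loss (their Assumption 2). For any hypothesis class $H$ they propose the requesters
$$R=\{x\mapsto \gamma-|h(x)| : \gamma\ge0,\ h\in H\}.$$
ALPS searches $H\times R$ for a requester that rarely fires and leaves few wrong pseudo-labels. This search is not convex, even when training is. Our question is whether the savings promised by a margin-based requester are available to an efficient learner.

### 1.1 Contributions

We answer the question for bounded linear predictors.

When $r^*=\gamma^*-|h^*|$, the answer is yes. We give a polynomial-time algorithm, SOAR (Soft, Optimized And Randomized requests), in Section 3. On a stream of length $n$ it attains the passive rate $\tilde O(\sqrt{\nu d/n})$ with $O((\alpha+\beta/\nu)n)+\tilde O(\sqrt{nd/\nu})$ labels. Besides being efficient, it removes the disagreement coefficient from the guarantee of ALPS, as well as the additive bias that ALPS incurs when $\beta>0$. All three terms of the label bound are necessary up to logarithms, even with unlimited computation (Section 4).

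When $r^*$ is an arbitrary member of $R$, the answer is no, assuming the pseudorandomness of Goldreich's generator with the XOR-MAJ predicate. Exhaustive search still needs only an $O(\nu)$ fraction of the labels, but efficient learners gain at most a constant factor. We also show that making few wrong pseudo-labels, the mechanism behind ALPS, is intractable even when $r^*=\gamma^*-|h^*|$ (Section 5).

### 1.2 Main Ideas

Let $\hat y(x)$ be the prediction of a pilot classifier, and call an example *flipped* if $y\ne\hat y(x)$. Unlabeled data reveal the risk that each hypothesis would have without flips. Labels are needed only to correct for the flips. We attach to each threshold $\gamma$ and hypothesis $h$ the signed requester $r=\gamma-\hat yh$, which is linear in $(\gamma,h)$. The identity $\hat yh=\gamma-r$ splits the correction into two parts.

The part involving $r$ is high-dimensional. For it we use the *value* of a requester as a request probability, where ALPS uses the sign. We choose the requester that maximizes the log-likelihood of the pilot flips under a budget constraint. This is a convex program, and its first-order condition bounds the importance-weighted variance of all competing requesters at once. The same condition underlies log-optimal portfolios [Cover, 1984].

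The part involving $\gamma$ is not controlled in this way, because flips may sit at the edge of the band, where $r$ is nearly zero. However, this part is one-dimensional, so it tolerates $d$ times more variance. A region $d$ times larger than the best band can be found by a Helly argument, as in Amaldi and Kann [1998]. We sample that region at rate $1/d$, and the two factors of $d$ cancel. An online Newton step [Hazan et al., 2007] with a separate rate for each part then combines them.

Several other ingredients are borrowed. The gradient estimate is the augmented inverse-propensity estimate of Robins et al. [1994], used for active inference by Zrnic and Candès [2024]. Optimizing request probabilities to control variances appears in Huang et al. [2015], and randomized margin-based requests in Cesa-Bianchi et al. [2006]. Our regret bound has the second-order form used by van Erven and Koolen [2016]. The hardness proof uses a one-sided version of the interpolation argument of Daniely [2016].

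## 2 Preliminaries and Notation

Examples $(x_t,y_t)\in\mathcal X\times\{\pm1\}$, $t\le n$, are i.i.d. from a distribution $D$, with $\mathcal X\subset\mathbb R^d$. The learner sees $x_t$ and decides at once whether to request $y_t$. As in DeSalvo et al. [2021], it must output a member of $H$. Our lower bounds on excess risk use this requirement.

We take $H=\{x\mapsto\langle w,x\rangle:w\in W\}$ for an explicitly given polytope $W$. For some $K,M\ge1$, all $w\in W$ and $x\in\mathcal X$ satisfy $\|w\|,\|x\|\le K$ and $|\langle w,x\rangle|\le M$.

The loss is $\phi(yh(x))$, where $\phi\ge0$ is convex, nonincreasing and 1-Lipschitz, with $\phi(0)=1$. It upper bounds the zero-one loss. The main example is the hinge loss $\phi(z)=(1-z)_+$. We write $\phi'$ for a fixed subgradient, $err(h)=\mathbb E\,\phi(yh(x))$, and $z_\pm=\max\{\pm z,0\}$. We set $\operatorname{sgn}(0)=1$.

**Assumption A (own band).** *The learner is given $0\le\beta\le\nu\le\alpha<1$, with $\nu>0$, such that some best-in-class $h^*=\langle w^*,\cdot\rangle$ and some $\gamma^*\in[0,M]$ satisfy*
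$$err(h^*)\le\nu,\qquad \mathbb P[\,|h^*(x)|<\gamma^*]\le\alpha,\qquad \mathbb P[\,yh^*(x)\le-\gamma^*]\le\beta .$$

With $r^*=\gamma^*-|h^*|$, Assumption 2 of DeSalvo et al. [2021] implies these inequalities with $\alpha=\max\{C,1\}\nu$ and $\beta$ equal to the loss outside the band. Their Assumption 1 gives $\beta=0$. Labels inside the band are unrestricted.

For a confidence level $\delta\in(0,1)$, define
$$\Lambda=\log\frac{10nKM}{\delta},\quad \rho=\sqrt{\frac{d\Lambda}{n\nu}},\quad \varepsilon_n=\rho\nu,\quad m=\lceil\rho n\rceil,\quad \lambda=\alpha+\frac\beta\nu+\rho .$$
We will repeatedly use
$$d\Lambda/m\le\varepsilon_n,\qquad d\Lambda/\rho=n\varepsilon_n,\qquad \nu\le\lambda,\qquad \beta+\varepsilon_n\le\nu\lambda. \tag{1}$$
The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on $M$. The symbol $\tilde O$ also hides logarithms.

## 3 The SOAR Algorithm

SOAR labels a pilot sample of size $m$, computes a request probability $p(x)$ from it, and makes one pass over the rest of the stream.

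---

**Algorithm 1: SOAR**

1. **Pilot.** Request $y_1,\dots,y_m$, and let $h_0$ minimize the empirical risk on these points. Put $\hat y(x)=\operatorname{sgn}h_0(x)$ and $I=\{i\le m:y_i\ne\hat y(x_i)\}$. For $u=(\gamma,w)\in\mathbb R^{d+1}$, let $r_u(x)=\gamma-\hat y(x)\langle w,x\rangle$.

2. **Version space.** Let $V$ be the set of $u\in[0,M]\times W$ with
$$\sum_{i\le m}r_u(x_i)_+\le2M(|I|+4\lambda m),\qquad\sum_{i\in I}r_u(x_i)_-\le2M\nu\lambda m .$$
If $V$ is empty, output $h_0$.

3. **Soft requester.** Let $f$ be a concave function with $f'(z)=1/(\lambda+z_+)$. Let $\hat u$ maximize $\sum_{i\in I}f(r_u(x_i))$ over $V$, and put $\hat r=r_{\hat u}$.

4. **Coarse requester.** List the constraint $r_u(x_i)\le0$ once for each $i\le m$, and the constraint $r_u(x_i)\ge1$ in $\lceil1/\nu\rceil$ copies for each $i\in I$. While the list is infeasible over $u\in\mathbb R^{d+1}$, delete a minimal infeasible sublist. Let $r^\circ=r_u$ for any solution $u$ of the remaining list.

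5. **Request probability.** Set
$$p(x)=\min\Big\{1,\ \lambda+\hat r(x)_++\tfrac1d\,\mathbb I\{r^\circ(x)>0\}\Big\}.$$

6. **Stream.** Pick $u_{m+1}\in V$ and set $A_m=(KM)^{-2}\,\mathrm{Id}$. For $t=m+1,\dots,n$, write $u_t=(\gamma_t,w_t)$, $\hat y_t=\hat y(x_t)$ and $z_t=\hat y_t\langle w_t,x_t\rangle$. Draw $Q_t\sim\text{Bernoulli}(p(x_t))$ and request $y_t$ if $Q_t=1$. Compute
$$e_t=\frac{Q_t\,\mathbb I\{y_t\ne\hat y_t\}}{p(x_t)}\big(\phi'(z_t)+\phi'(-z_t)\big),$$
$$g_{t,1}=(0,\phi'(z_t)\hat y_tx_t),\qquad g_{t,2}=e_t\,(1,-\hat y_tx_t),\qquad g_{t,3}=(-e_t,0),$$
$$A_t=A_{t-1}+\rho\Big(g_{t,1}g_{t,1}^\top+g_{t,2}g_{t,2}^\top+\tfrac1d\,g_{t,3}g_{t,3}^\top\Big).$$
With $g_t=g_{t,1}+g_{t,2}+g_{t,3}$, let $u_{t+1}$ be the projection of $u_t-A_t^{-1}g_t$ onto $V$ in the norm $\|u\|_{A_t}^2=u^\top A_tu$.

7. **Output** the hypothesis $\bar h$ given by the average of $w_{m+1},\dots,w_n$.

---

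Steps 1, 3 and 6 solve convex programs. In Step 4, a minimal infeasible sublist is found by trying to drop the constraints one at a time, with one linear program per attempt. SOAR therefore runs in polynomial time.

We write the proofs for exact solutions, but inverse-polynomial accuracy suffices. The proofs tolerate an additive error of $\nu$ in the pilot risk, $\nu m$ in the first-order condition of Step 3, and $1/n$ in each projection inequality.

## 4 Theoretical Guarantees

The first two theorems assume $n\ge c_Md\Lambda/\nu$, for a constant $c_M$ depending only on $M$. On shorter streams the label bound is already of order $n$.

**Theorem 1.** *Under Assumption A, with probability at least $1-\delta$,*
$$err(\bar h)\le err(h^*)+O\Big(\sqrt{\nu d\Lambda/n}\Big).$$

This is the passive rate. Mistakes outside the band cause no bias and affect only the number of requests.

**Theorem 2.** *On the same event, the number of labels requested by SOAR is*
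$$O\Big(\big(\alpha+\beta/\nu\big)\,n+\sqrt{nd\Lambda/\nu}\Big).$$

Thus excess risk $\varepsilon\le\nu$ costs $\tilde O\big(d(\alpha\nu+\beta)/\varepsilon^2+d/\varepsilon\big)$ labels. This is the minimax label complexity up to logarithms, as the next theorem shows.

**Theorem 3.** *Take the hinge loss, $M=6$, $\varepsilon\le\nu/24$ and $d\ge1+\log_2(1/\varepsilon)$. Suppose a learner makes at most $L$ requests and has expected excess risk at most $\varepsilon$ whenever Assumption A holds. It may know the marginal, use an unlimited pool, and run for unlimited time. Then*
$$L\gtrsim\frac{d\,\big(\alpha\nu+\beta\,\mathbb I\{\beta\ge16\varepsilon\}\big)}{\varepsilon^2}+\frac{d}{\varepsilon\log(1/\varepsilon)} .$$

When $\beta=\nu$, the band conditions are vacuous (take $\gamma^*=0$), and the lower bound is the passive one. Some assumption like that of DeSalvo et al. [2021] is therefore needed for the hinge loss.

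### 4.1 Comparisons to ALPS, IWAL and Zero-One Learners

The label bound stated for ALPS is $\tilde O(n\nu(\theta+C))$, where the disagreement coefficient $\theta$ measures how often hypotheses near $h^*$ differ from it in sign. For $\beta=0$ and $C\ge1$, our leading term is $O(n\nu C)$, with neither $\theta$ nor a logarithm. On the other hand, ALPS accepts arbitrary finite classes and does not need $n$, $\nu$ or $C$ as inputs.

Our last term has no counterpart in the bound stated for ALPS, but some such term is unavoidable. Take the last construction in Appendix B.2 with a single block of length $k$, and keep only the $2^k$ vertices of $W$. Then $\theta=0$, $C<1$ and $\nu=3\cdot2^{-k}$. For $n=2^k\,\mathrm{poly}(k)$, the two guarantees stated for ALPS would give excess risk $o(\nu)$ from $\mathrm{poly}(k)$ labels, whereas $\Omega(2^k)$ are needed. The appendix of that paper charges exploration to a second coefficient $\theta'$, which its final statement omits.

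The IWAL bound multiplies a disagreement coefficient by the slope asymmetry of the loss, which is infinite for the hinge loss. Hanneke [2025] obtains the leading term $d\nu^2/\varepsilon^2$ for the zero-one loss without any assumption. By Theorem 3, that guarantee does not extend to proper hinge learning. Theorems 1 and 2 recover it up to a logarithm, in polynomial time, when $\alpha=O(\nu)$ and $\beta=O(\nu^2)$.

## 5 Hardness Results

Without a limit on computation, it does not matter whose band contains the mistakes.

**Proposition 1.** *Suppose $err(h^*)\le\nu\le\alpha$ and $n\ge c_Md\Lambda/\nu$. Suppose some $r^*\in R$ has $\mathbb P[r^*>0]\le\alpha$, and $h^*$ has zero loss where $r^*\le0$. Then exhaustive search attains, with high probability, excess risk $\tilde O(\varepsilon_n)$ with $O(\alpha n+m)$ requests and $O(\varepsilon_nn)$ wrong pseudo-labels.*

For efficient learners we use the XOR-MAJ assumption of Daniely and Vardi [2021, Section 2.2], which weakens a conjecture of Applebaum and Lovett [2016]. In $\pm1$ notation, let
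$$P_{k,l}(z)=z_1\cdots z_k\cdot\operatorname{sgn}\big(\tfrac12+z_{k+1}+\dots+z_{k+l}\big).$$

**Assumption B.** *There is $c_0>0$ such that for every $\kappa>1$ there is $l$ for which the following holds with $k=\lceil c_0\kappa\rceil$. Draw $\sigma\in\{\pm1\}^N$ uniformly, and draw $N^\kappa$ independent uniform tuples $S$ of $k+l$ distinct indices. No probabilistic polynomial-time algorithm has advantage above $1/3$, for all large $N$, in distinguishing the pairs $(S,P_{k,l}(\sigma_S))$ from the same tuples paired with independent uniform signs.*

**Theorem 4.** *Suppose Assumption B holds. Fix a rational $\nu\in(0,1/2]$ and polynomially bounded, efficiently computable functions $d/\nu\le L(d)\le n(d)$. Consider any polynomial-time algorithm that receives $n$ unlabeled points, even all at once. Each of the following holds for infinitely many $d$, with the hinge loss, $M=5$, $err(h^*)\le\nu$ and $\theta=0$.*

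*(a) If it makes at most $L$ requests, its expected excess risk is at least $c\sqrt{\nu d/L}$ on some instance that satisfies Assumption 1 of DeSalvo et al. [2021] with $r^*\in R$ and $C=1$. Here $c>0$ is an absolute constant.*

*(b) If it makes at most $n/2$ requests and pseudo-labels the other points, it makes at least $\nu n/32$ wrong pseudo-labels in expectation on some instance that satisfies Assumption A with $\alpha=\nu$ and $\beta=0$.*

Part (a) says that $L$ efficiently chosen labels give only the passive rate for $L$ labels, although minimizing the empirical risk is a linear program.

Part (b) explains why SOAR uses importance weights. Even with half of all the labels, an efficient learner makes $\Omega(\nu n)$ wrong pseudo-labels, which is the order achieved by the pilot classifier with no requester at all.

## 6 Conclusion

A margin band around the best linear predictor yields its full minimax label savings in polynomial time. Under Assumption B, this is so even though the band cannot be located, and an equally small band around another predictor yields no efficient savings in the worst case. We have not optimized the dependence on $M$ or tested SOAR empirically. How far an efficient learner can adapt to unknown $\alpha$ and $\beta$ remains open.

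## A Proof of the Generalization Bound

We first analyze the pilot, then bound the variances, and finally analyze the stream. The concentration inequalities are in Appendix D.

Write $\mathbb P_m,\mathbb E_m$ for pilot averages, $\zeta=\mathbb I\{y\ne\hat y(x)\}$, and $u^*=(\gamma^*,w^*)$. Taking $c_M$ large makes $\rho$ smaller than any prescribed constant. In particular, $m\le n/2$.

### A.1 The Pilot

By Lemma 6(a) and (1), each of the following fails with probability at most $\delta/10$:
$$\mathbb E_m\phi(yh^*)\le2\nu+(1+M)\varepsilon_n,$$
$$\mathbb P_m[\,|h^*|<\gamma^*]\le2\alpha+\varepsilon_n\le2\lambda,\qquad\mathbb P_m[\,yh^*\le-\gamma^*]\le2\beta+\varepsilon_n\le2\nu\lambda .$$
We condition on a pilot that satisfies these three bounds and the conclusion of Lemma 7.

**Lemma 1.** *We have $|I|\lesssim\nu m$, $\mathbb E\zeta\lesssim\nu$ and $u^*\in V$. Moreover,*
$$\mathbb P[r^\circ>0]\lesssim d\lambda,\qquad\mathbb P[\zeta=1,\ r^\circ\le0]\lesssim d\nu\lambda .$$

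*Proof.* First, $|I|/m\le\mathbb E_m\phi(yh_0)\le\mathbb E_m\phi(yh^*)\lesssim\nu$. Lemma 7 then gives $\mathbb E\zeta\lesssim\nu$.

On an unflipped point, $r_{u^*}=\gamma^*-yh^*$. This is positive only if $|h^*|<\gamma^*$ or $yh^*\le-\gamma^*$. On a flipped point, $r_{u^*}=\gamma^*+yh^*$. This is nonpositive only if $yh^*\le-\gamma^*$. Hence
$$\#\{i\le m:r_{u^*}(x_i)>0\}\le|I|+4\lambda m,\qquad\#\{i\in I:r_{u^*}(x_i)\le0\}\le2\nu\lambda m. \tag{2}$$
Since $-M\le r_{u^*}\le2M$, it follows that $u^*\in V$.

By (2), a sufficiently large positive multiple of $u^*$ violates at most $|I|+4\lambda m+\lceil1/\nu\rceil\,2\nu\lambda m\lesssim\lambda m$ entries of the list in Step 4. Each deleted sublist contains one of these entries. By Helly's theorem in $\mathbb R^{d+1}$, it has at most $d+2$ entries. So $O(d\lambda m)$ entries are deleted in total.

A pilot point with $r^\circ>0$ must have lost its entry of the first kind. A flipped pilot point with $r^\circ\le0$ must have lost all $\lceil1/\nu\rceil$ entries of the second kind. This proves the last two bounds for $\mathbb P_m$. Lemma 7 and (1) transfer them to $\mathbb P$. $\square$

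### A.2 Controlling the Variance

The next lemma bounds the variance of the two parts of the correction.

**Lemma 2.** *For every $u\in V$,*
$$\mathbb E[\zeta\, r_u^2/p]\lesssim\nu,\qquad\mathbb E[\zeta/p]\lesssim d\nu .$$

*Proof.* Let $q=\lambda+\hat r_+$. The set $V$ is convex and $r_u$ is linear in $u$. The optimality of $\hat u$ therefore gives
$$\sum_{i\in I}\frac{r_u(x_i)}{q(x_i)}\le\sum_{i\in I}\frac{\hat r(x_i)}{q(x_i)}\le|I| .$$
Using $|r_u|=r_u+2(r_u)_-$, the bound $q\ge\lambda$, and the second constraint of $V$, we obtain
$$\mathbb E_m[\zeta|r_u|/q]\le|I|/m+4M\nu\lesssim\nu .$$

The function $\zeta|r_u|/q$ is at most $2M/\lambda$. It exceeds a level $a\ge0$ exactly when
$$\zeta=1,\qquad |r_u|>a\lambda,\qquad |r_u|>a(\lambda+\hat r).$$
This event is determined by $y$ and nine halfspaces: one for $\hat y$, and four for each value of $\hat y$. Lemma 7 thus gives $\mathbb E[\zeta|r_u|/q]\lesssim\nu+\varepsilon_n/\lambda\lesssim\nu$. The first claim follows because $1/p\le1+1/q$ and $|r_u|\le2M$.

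For the second claim, $1/p\le d$ where $r^\circ>0$, and $1/p\le1+1/\lambda$ everywhere. By Lemma 1,
$$\mathbb E[\zeta/p]\le(d+1)\,\mathbb E\zeta+\mathbb P[\zeta=1,\ r^\circ\le0]/\lambda\lesssim d\nu.\qquad\square$$

### A.3 Final Generalization Bound

Sums over $t$ run from $m+1$ to $n$. Define
$$X_{t,j}=\langle g_{t,j},u_t-u^*\rangle,\qquad X_t=\sum_{j=1}^3X_{t,j},\qquad Y_t=X_{t,1}^2+X_{t,2}^2+\tfrac1dX_{t,3}^2 .$$
Since $p\ge\rho$, we have $|e_t|\le2/\rho$ and $|X_{t,j}|\lesssim1/\rho$.

**Lemma 3.** *On every run, $2\sum_tX_t\le\rho\sum_tY_t+O(n\varepsilon_n)$.*

*Proof.* Because $u^*\in V$, projecting does not increase the distance to $u^*$. Hence
$$\|u_{t+1}-u^*\|_{A_t}^2\le\|u_t-u^*\|_{A_{t-1}}^2+\rho Y_t-2X_t+\|g_t\|_{A_t^{-1}}^2 .$$
The distances telescope, and $\|u_{m+1}-u^*\|^2_{A_m}\le5$. Also $\|g_t\|^2_{A_t^{-1}}\le3\sum_j\|g_{t,j}\|^2_{A_t^{-1}}$. By (1), it remains to show that $\sum_t\|g_{t,j}\|^2_{A_t^{-1}}\lesssim d\Lambda/\rho$ for each $j$.

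Since $1/\rho\le\sqrt n$, the eigenvalues of $(KM)^2A_n$ are at most polynomial in $nKM$. Concavity of $\log\det$ gives
$$\rho\sum_t\Big(\|g_{t,1}\|^2_{A_t^{-1}}+\|g_{t,2}\|^2_{A_t^{-1}}\Big)\le\sum_t\operatorname{tr}\big(A_t^{-1}(A_t-A_{t-1})\big)\le\log\frac{\det A_n}{\det A_m}\lesssim d\Lambda .$$

For $j=3$, note that $A_t\succeq A_m+\frac\rho d\sum_{s=m+1}^{t}g_{s,3}g_{s,3}^\top$. The right side is diagonal, with first entry $a_t=(KM)^{-2}+\frac\rho d\sum_{s=m+1}^te_s^2$. Therefore
$$\sum_t\|g_{t,3}\|^2_{A_t^{-1}}\le\sum_t\frac{e_t^2}{a_t}=\frac d\rho\sum_t\frac{a_t-a_{t-1}}{a_t}\le\frac d\rho\log\frac{a_n}{a_m}\lesssim\frac{d\Lambda}\rho.\qquad\square$$

*Proof of Theorem 1.* Let $\mathbb E_t$ denote expectation given the rounds before $t$. Put $h_t=\langle w_t,\cdot\rangle$ and $\Delta_t=\mathbb E_tX_t$.

We have $g_t=(0,(\phi'(z_t)-e_t)\hat y_tx_t)$. Whether or not the point is flipped, its average over $Q_t$ is $(0,\phi'(y_th_t(x_t))\,y_tx_t)$. By convexity,
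$$\Delta_t\ge err(h_t)-err(h^*)\ge0. \tag{3}$$

We next bound $\mathbb E_tY_t$. Let $z_t^*=\hat y_th^*(x_t)$. Convexity and $\phi\ge0$ give $X_{t,1}=\phi'(z_t)(z_t-z_t^*)\ge-\phi(z_t^*)$. Since $|X_{t,1}|\le2M$,
$$X_{t,1}^2\le2M\big(X_{t,1}+2\phi(z_t^*)\big).$$
The two terms on the right satisfy
$$\mathbb E_t\phi(z_t^*)\le\nu+(1+M)\mathbb E\zeta,\qquad\mathbb E_tX_{t,1}=\Delta_t+\mathbb E_t[e_t(z_t-z_t^*)]\le\Delta_t+4M\,\mathbb E\zeta .$$
So $\mathbb E_tX_{t,1}^2\lesssim\Delta_t+\nu$.

Next, $X_{t,2}=e_t\big(r_{u_t}(x_t)-r_{u^*}(x_t)\big)$ and $X_{t,3}=-e_t(\gamma_t-\gamma^*)$. The average of $e_t^2$ over $Q_t$ is at most $4\zeta/p$. Lemma 2 gives $\mathbb E_tX_{t,2}^2\lesssim\nu$ and $\mathbb E_tX_{t,3}^2\lesssim d\nu$. Together with $X_t^2\le3dY_t$, these bounds yield
$$\mathbb E_tY_t\lesssim\Delta_t+\nu,\qquad\mathbb E_tX_t^2\lesssim d(\Delta_t+\nu).$$

Apply Lemma 6(a) to $Y_t$, which is $O(\rho^{-2})$. Apply Lemma 6(b) to $\Delta_t-X_t$, with $\eta$ a small constant multiple of $\rho/d$. Except with probability $2\delta/10$,
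$$\rho\sum_tY_t\lesssim\rho\sum_t(\Delta_t+\nu)+\frac\Lambda\rho,\qquad\sum_t(\Delta_t-X_t)\lesssim\rho\sum_t(\Delta_t+\nu)+\frac{d\Lambda}\rho .$$
Combining these with Lemma 3 and (1) gives
$$\sum_t\Delta_t\lesssim\rho\sum_t\Delta_t+n\varepsilon_n.$$
For $c_M$ large, the first term on the right is absorbed, so $\sum_t\Delta_t\lesssim n\varepsilon_n$. By Jensen's inequality, (3) and $n-m\ge n/2$, we conclude that $err(\bar h)-err(h^*)\lesssim\varepsilon_n$. $\square$

## B Proofs of the Label Complexity Bounds

### B.1 The Upper Bound

*Proof of Theorem 2.* The first constraint of $V$ gives $\mathbb E_m\hat r_+\lesssim\lambda$. Lemma 7 then gives $\mathbb E\,\hat r_+\lesssim\lambda$. By Lemma 1, $\mathbb P[r^\circ>0]/d\lesssim\lambda$. Thus $\mathbb Ep\lesssim\lambda$.

By Lemma 6(a), except with probability $\delta/10$, the number of requests is at most $m+2n\,\mathbb Ep+\Lambda\lesssim\lambda n$. This is the stated bound. The two theorems together exclude seven events, each of probability at most $\delta/10$. $\square$

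### B.2 The Lower Bound

We begin with a standard argument in the style of Assouad, which Appendix C also uses.

**Lemma 4.** *Let $\omega\in\{\pm1\}^b$ be uniform, $0<\pi\le1/4$ and $0\le\tau\le1/2$. A learner adaptively chooses at most $L$ pairs $(i,s)\in[b]\times\{\pm1\}$. For each it sees a fresh Bernoulli variable of mean $\pi(1+\tau s\omega_i)$. It then outputs $a\in[-1,1]^b$. Let*
$$Z=\frac1b\sum_i(1+a_i\omega_i)\in[0,2].$$
*If $L\pi\tau^2\le b/650$, then $\mathbb EZ\ge0.9$.*

*Proof.* The divergence between Bernoulli means $p$ and $p'$ is at most $(p-p')^2/(p'(1-p'))$. For the means $\pi(1\pm\tau)$, this is at most $13\pi\tau^2$.

Let $L_i$ count the queries to index $i$. By the chain rule and Pinsker's inequality, flipping $\omega_i$ changes the law of the transcript by at most $\sqrt{6.5\,\pi\tau^2\,\mathbb E_\omega L_i}$ in total variation. Pair each $\omega$ with its flip, average over $\omega$ and $i$, and apply Jensen's inequality. This gives $\mathbb EZ\ge1-\sqrt{6.5\,\pi\tau^2L/b}\ge0.9$. $\square$

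*Proof of Theorem 3.* Take $W=\{3\}\times[-1,1]^{d-1}$ and write $w=(3,a)$. All predictions below lie in $[2,6]$. A positive label therefore costs nothing, and a negative label costs $1+h(x)$.

*The terms in $\alpha$ and $\beta$.* Let $b=d-1$. With probability $\mu$, draw $(i,s)$ uniformly, set $x=(1,s\mathbf e_i)$, and set $y=-1$ with probability $\pi(1+\tau s\omega_i)$. Otherwise set $x=(2,0)$ and $y=1$. The risk is
$$\mu\pi\Big(4+\frac\tau b\sum_ia_i\omega_i\Big),$$
so the excess risk is $\mu\pi\tau Z$.

If $\varepsilon\le\mu\pi/4$, take $\tau=2\varepsilon/(\mu\pi)$. The learner then has $\mathbb EZ\le1/2$, and Lemma 4 forces $L\gtrsim d\mu^2\pi/\varepsilon^2$. Two choices of parameters satisfy Assumption A:

- $(\mu,\pi)=(\alpha,\nu/(4\alpha))$ with $\gamma^*=5$. This gives $L\gtrsim d\alpha\nu/\varepsilon^2$.
- $(\mu,\pi)=(1,\beta/4)$ with $\gamma^*=0$. This gives $L\gtrsim d\beta/\varepsilon^2$ when $\beta\ge16\varepsilon$.

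*The last term.* Choose the integer $k$ with $4\varepsilon\le2^{-k}<8\varepsilon$. Form $b=\lfloor(d-1)/k\rfloor$ blocks of $k$ coordinates, and draw independent uniform $\omega_1,\dots,\omega_b\in\{\pm1\}^k$. For uniform $(i,\xi)\in[b]\times\{\pm1\}^k$, let $x$ have first coordinate 1, block $i$ equal to $\xi/k$, and zeros elsewhere. Set $y=-1$ exactly when $\xi=\omega_i$.

The best hypothesis has blocks $a_i=-\omega_i$ and risk $3\cdot2^{-k}\le\nu$. Its band at $\gamma^*=2+1/k$ consists exactly of the negative points, so Assumption A holds. The excess risk of any hypothesis is
$$\frac{2^{-k}}b\sum_i\big(1+\langle a_i,\omega_i\rangle/k\big).$$

Call a block *open* while no negative label has been seen in it and fewer than $2^k/4$ of its points have been queried. A query to an open block finds the negative point with probability at most $\frac43 2^{-k}$. At most $4L2^{-k}$ blocks receive $2^k/4$ queries. So the expected number of blocks that cease to be open is at most $6L2^{-k}$.

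If $L\le b2^k/12$, then in expectation at least half of the blocks stay open. In an open block, $\omega_i$ is conditionally uniform on at least three quarters of the cube. The function $\langle a_i,\cdot\rangle/k$ is bounded by 1 and has mean zero on the whole cube, so its conditional mean is at least $-1/3$. The expected excess risk is then at least $2^{-k}/3>\varepsilon$. Hence $L>b2^k/12\gtrsim d/(\varepsilon\log(1/\varepsilon))$. $\square$

## C Proofs of the Hardness Results

### C.1 Exhaustive Search

*Proof of Proposition 1.* Label the first $m$ points. Consider the pairs $(h,r)\in H\times R$ for which $\operatorname{sgn}h$ makes no pilot mistake where $r\le0$. Choose one that minimizes $\mathbb P_m[r>0]$. The pair $(h^*,r^*)$ is almost surely a candidate, so Lemmas 6(a) and 7 give
$$\mathbb P[r>0]\lesssim\alpha,\qquad\mathbb P[r\le0,\ y\ne\operatorname{sgn}h]\lesssim\varepsilon_n.$$

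On the remaining points, request the label where $r>0$ and use $\operatorname{sgn}h$ elsewhere. Lemma 6(a) bounds the numbers of requests and of wrong pseudo-labels.

The completed examples are i.i.d. from a law within total variation $O(\varepsilon_n)$ of $D$, so every risk changes by $O(\varepsilon_n)$. Under that law, empirical risk minimization has the usual passive excess risk $\tilde O(\sqrt{\nu d/n}+d/n)$. This gives the claim. $\square$

### C.2 A Hidden Band

Put $\pi=\nu/4$. For the parameters $k,l$ of Assumption B, let $T=\sqrt{2k\log(2/\pi)}$. We will choose $k$ large enough that $T<k$. Let $\mathcal J$ be the set of integers $j\equiv k\pmod2$ with $|j|\le T$.

Let $g$ be a polynomial of degree at most $T$ that equals $(-1)^{(k-j)/2}$ on $\mathcal J$. Let $G(j)=\prod_{j'\in\mathcal J}(j-j')^2$. Then $G$ vanishes on $\mathcal J$, is at least 1 on all other integers, and has degree at most $2T+2$.

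Given a tuple $S$, a sign $B$ and a label $y$, draw independent uniform signs $\xi_1,\dots,\xi_k$ and put $\xi_0=yB\xi_1\cdots\xi_k$. For $\sigma\in\{\pm1\}^N$, define
$$j=\sum_{i\le k}\xi_i\sigma_{S_i},\qquad J=\frac12+\sum_{i>k}\sigma_{S_i},\qquad\psi=\xi_0\,J\,g(j)-\Gamma\,G(j),$$
where the constant $\Gamma$ exceeds every possible value of $|Jg(j)|$.

Expand $\psi$ as a multilinear polynomial in the signs $\xi_0$, $(\xi_i\sigma_{S_i})_{i\le k}$ and $(\sigma_{S_i})_{i>k}$. Rescale it so that the absolute values of its coefficients sum to 1, and let $\psi_0$ be its constant term.

Let $b$ be the number of sets $U\subseteq[N]$ with $|U|\le2T+2$, and put $v_\sigma=(\prod_{i\in U}\sigma_i)_U\in\{\pm1\}^b$. Collecting terms gives
$$\psi-\psi_0=\langle v_\sigma,F\rangle .$$
Here $F\in\mathbb R^b$ satisfies $\|F\|_1\le1$ and is efficiently computable from $(S,\xi_0,\dots,\xi_k)$, without knowing $\sigma$.

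**Lemma 5.** *For every $\sigma$:*

1. *$\mathbb E[F\mid S,B,y]=0$.*
2. *If $B=P_{k,l}(\sigma_S)$, then $y=-1$ implies $\psi<0$, and $\mathbb P[\psi<0\mid y=1]\le\pi$.*
3. *If $B$ is uniform and $S,B,y$ are independent, then $F$ is independent of $y$.*

*Proof.* Given $(S,B,y)$, the signs $\xi_0,\dots,\xi_k$ are uniform subject to their product. A product over a nonempty proper subset of them therefore has mean zero. Each monomial of $\xi_0Jg(j)$ contains $\xi_0$ and fewer than $k$ of the other $\xi_i$. Each nonconstant monomial of $G(j)$ contains some $\xi_i$ but not $\xi_0$. This proves the first claim.

If $B=P_{k,l}(\sigma_S)$, then $y=\xi_0(-1)^{(k-j)/2}\operatorname{sgn}J$. For $j\in\mathcal J$, it follows that $\psi$ is nonzero and has sign $y$. For $j\notin\mathcal J$, the choice of $\Gamma$ gives $\psi<0$. Hoeffding's inequality gives $\mathbb P[j\notin\mathcal J\mid y]\le2e^{-T^2/2k}=\pi$. This proves the second claim.

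If $B$ is uniform, then $\xi_0$ is uniform given $(S,y,\xi_1,\dots,\xi_k)$. This proves the third. $\square$

### C.3 The Reduction

*Proof of Theorem 4.* Set $d=2b+1$ and $W=\{3\}\times[-1,1]^b\times[-1,1]^b$. Write $w=(3,v,a)$.

Fix $\omega\in\{\pm1\}^b$ and $\tau\in[0,1/2]$. We turn each pair $(S,B)$ into an example as follows. Draw $(i,s)\in[b]\times\{\pm1\}$ uniformly, and set $y=-1$ with probability $\pi(1+\tau s\omega_i)$. Compute $F$ as above and put
$$x=(1,F,s\mathbf e_i).$$

For fixed $\nu$ we have $d\le N^{O(\sqrt\kappa)}$, and $n$ is polynomial in $d$. We may thus fix $\kappa$ so large that $T<k$ and $n\le N^\kappa$ for all large $N$. The conversion takes time polynomial in $N$.

*The pseudorandom case.* For fixed $(\sigma,\omega)$, the examples are i.i.d. All predictions lie in $[1,5]$, so no two hypotheses disagree in sign and $\theta=0$. By Lemma 5(1), the risk of $w$ is
$$\pi\Big(4+\frac\tau b\sum_ia_i\omega_i\Big).$$
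Thus $err(h^*)=\pi(4-\tau)\le\nu$, and the excess risk is $\pi\tau Z$, with $Z$ as in Lemma 4.

Let $h^\circ$ be the hypothesis $(3,v_\sigma,0)$. Then
$$r^*=(3-\psi_0)-|h^\circ|=-\psi$$
belongs to $R$. By Lemma 5(2), $\mathbb P[r^*>0]\le2\pi\le err(h^*)$. Where $r^*\le0$, the label is positive and every hypothesis has zero loss. So the instance is of the kind required in (a).

If $\tau=0$, all hypotheses have risk $\nu$, and $h^\circ$ is itself best-in-class. The instance is then of the kind required in (b).

*The random case.* Apply Lemma 5(3) conditionally on $(i,s)$. It shows that $F$ is independent of $(i,s,y)$, with a law that does not depend on $\omega$.

*Part (a).* Choose $\tau$ to be a power of two with $b/2600\le L\pi\tau^2\le b/650$. Since $L\ge d/\nu$, we have $\tau\le1/2$. The distinguisher draws $\omega$ uniformly, runs the learner on the converted examples, and accepts with probability $Z/2$.

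In the random case, $F$ is only auxiliary randomness. Lemma 4 shows that the distinguisher accepts with probability at least $0.45$.

Suppose that, for all large $N$, the learner had expected excess risk at most $\pi\tau/10$ for every $(\sigma,\omega)$. In the pseudorandom case the distinguisher would then accept with probability at most $0.05$. The advantage $0.4$ contradicts Assumption B. Finally, $\pi\tau/10\ge c\sqrt{\nu d/L}$.

*Part (b).* Take $\tau=0$. The distinguisher knows all the labels, and accepts if at least $\pi n/4$ pseudo-labels are wrong.

In the random case, the unrequested labels are independent given the algorithm's view, and each is negative with probability $\pi$. There are at least $n/2$ of them, and each guess is wrong with probability at least $\pi$. The distinguisher therefore accepts with probability $1-o(1)$.

Suppose that, for all large $N$ and every $\sigma$, the expected number of wrong pseudo-labels were below $\pi n/8=\nu n/32$. By Markov's inequality, the distinguisher would accept with probability at most $1/2$ in the pseudorandom case. This again contradicts Assumption B. $\square$

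## D Technical Lemmas

**Lemma 6.** *Let $(Z_t)$ be a finite adapted sequence. Each of the following holds with probability at least $1-e^{-\Lambda}\ge1-\delta/10$.*

*(a) If $0\le Z_t\le G$, then $\sum_tZ_t\le2\sum_t\mathbb E_tZ_t+G\Lambda$.*

*(b) If $\mathbb E_tZ_t=0$, $|Z_t|\le G$, and $\eta\in(0,1/G]$ is fixed, then $\sum_tZ_t\le\eta\sum_t\mathbb E_tZ_t^2+\Lambda/\eta$.*

*Proof.* We have $e^z\le1+2z$ on $[0,1]$, and $e^z\le1+z+z^2$ for $z\le1$. These inequalities show that
$$\exp\Big(\sum_t(Z_t-2\mathbb E_tZ_t)/G\Big)\quad\text{and}\quad\exp\Big(\sum_t(\eta Z_t-\eta^2\mathbb E_tZ_t^2)\Big)$$
are supermartingales in cases (a) and (b), respectively. Apply Markov's inequality. $\square$

**Lemma 7.** *Let $\mathcal C$ consist of all Boolean combinations of $\{y=1\}$ and at most nine affine halfspaces in $x$. With probability at least $1-\delta/10$, every function $\varphi$ with values in an interval $[0,G]$ and superlevel sets in $\mathcal C$ satisfies*
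$$\mathbb E\varphi\le2\,\mathbb E_m\varphi+O(G\varepsilon_n).$$

*Proof.* The class $\mathcal C$ has VC dimension $O(d)$. We use the relative Vapnik–Chervonenkis inequality [Boucheron et al., 2005, Theorem 5.1]. It gives, with the stated probability and for all $E\in\mathcal C$,
$$\mathbb P[E]-\mathbb P_m[E]\le O\Big(\sqrt{\mathbb P[E]\,\big(d\log(m+1)+\log(10/\delta)\big)/m}\Big).$$
By (1), this implies $\mathbb P[E]\le2\mathbb P_m[E]+O(\varepsilon_n)$. Apply this bound to $E=\{\varphi>a\}$ and integrate over $a\in[0,G]$. $\square$
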